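\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title[A Stabilized POD-Greedy Algorithm]{Rate-Optimal Galerkin Reduced Models for Parabolic Problems by a Stabilized POD-Greedy Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study reduced basis methods for parametric parabolic problems with uniformly strongly monotone and Lipschitz operators, discretized by the implicit Euler method. The known rates for the POD-Greedy method concern projection errors and rest on a hypothesis about the error estimator. We show that, with the residual estimator, the method has no rate that is uniform in the time step. We then construct a stabilized variant that keeps the usual Galerkin model and the usual estimator. Suppose that the Kolmogorov widths of the trajectories in the energy norm, and of their difference quotients in the dual norm, are $O(n^{-\alpha})$. Then the method certifies a Galerkin error $O(\varepsilon)$ with $O(\varepsilon^{-1/\alpha})$ high-fidelity solves and basis functions, uniformly in the mesh and the time step. The main tool is a dimension-free construction of reduced spaces with $H^1$-stable $L^2$ projections. The exponent of an exponential rate is retained as well if the stability constant is allowed to grow, and we prove that such growth is necessary.
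\end{abstract}

\maketitle

\noindent\textbf{Keywords:} reduced basis method, POD-Greedy method, parabolic equation, Kolmogorov width, a posteriori error estimator, stability of the $L^2$ projection

\medskip
\noindent\textbf{MSC codes:} 41A46, 41A65, 65M12, 65M15, 65M60

\section{Introduction}
A Reduced Basis Method (RBM) replaces the high-fidelity discretization of a parametric Partial Differential Equation (PDE) by a Galerkin model on a small subspace. This subspace is usually built by a greedy loop that is steered by the residual of the current reduced model. For coercive elliptic problems the procedure is well understood. The residual, the Galerkin error and the best approximation error are equivalent on every subspace, and the greedy errors inherit the algebraic or exponential order of the Kolmogorov widths (see \cite{Binev,DPW}).

For parabolic problems the standard procedure is the POD-Greedy method \cite{HO}, driven by a residual estimator such as the one in \cite{GP}. Haasdonk \cite{Haasdonk} derived its convergence rates from Kolmogorov widths, and Li and Wang \cite{LW} from entropy numbers. Both results bound the \emph{projection} error, with constants that depend on the number of time steps. Both assume that the estimator selects a trajectory whose projection error is at least a fraction $\gamma_n$ of the largest one. Li and Wang allow $\gamma_n$ to vary because, as they point out, the estimator is in general not uniformly efficient. This leaves open whether a residual-driven algorithm can produce \emph{reduced solutions} that converge at the rate of the widths, uniformly in the discretization.

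The main obstacle is the lack of a C\'ea lemma. Spatial Galerkin methods for parabolic equations are uniformly quasi-optimal exactly when the $L^2$ projections onto the trial spaces are uniformly $H^1$-stable (see \cite{CH,TV}). A space computed from snapshots has no reason to have this property. Accordingly, error bounds for the Proper Orthogonal Decomposition (POD) involve norms of reduced stiffness matrices, of projections, or of neglected modes (cf.~\cite{CGS,KV,Singler}). A different approach changes the reduced model to a space-time or least squares formulation (cf.~\cite{HKS,UP}).

In this article we answer the question affirmatively for the usual time-marching Galerkin model, assuming strong monotonicity and Lipschitz continuity of the operator and using the implicit Euler method. The key result is Theorem \ref{thm:projection}, which holds for two arbitrary inner products on a finite-dimensional space. It implies that every $r$-dimensional space is approximated to relative accuracy $\delta\le1/2$ by a space of dimension $O(r\log(1/\delta))$ whose $L^2$ projection has $H^1$ norm bounded by an absolute constant. Moreover, each direction costs only the logarithm of its own accuracy, so no logarithm is lost for algebraic rates. To our knowledge, such a mesh-independent stabilization was not available before.

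Inserting this construction into a greedy loop gives Theorem \ref{thm:main}. It bounds the number of high-fidelity solves and the reduced dimension in terms of the widths of the trajectories and of their difference quotients. No regularity in time or in the parameter is required. For affine linear problems with bounded sources, the widths of the trajectories suffice. We also show that the dimension bound is sharp for a given stability constant, and that the unmodified method has no comparable estimate.

The results are theoretical. The absolute constants are large, and the stabilization uses a spectral decomposition in the high-fidelity space, whose cost we do not estimate.

Section \ref{sec:method} describes the reduced model and the algorithm. Section \ref{sec:projection} constructs the stable projections. Section \ref{sec:convergence} contains the convergence analysis and the lower bound.

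\section{Stabilized POD-Greedy Method}\label{sec:method}
Let $V$ be a finite-dimensional real space with two inner products $\langle\bullet,\bullet\rangle$ and $(\bullet,\bullet)$, whose norms are $\|\bullet\|$ and $|\bullet|$. Symmetry of operators on $V$, and the order $\preceq$, refer to $(\bullet,\bullet)$. We define the operator $L$ and the dual norm by
\[
(Lv,w)=\langle v,w\rangle,\qquad \|v\|_*:=\sup_{\|w\|=1}(v,w)=|L^{-1/2}v|.
\]
For a subspace $W\subset V$, let $P_W$ be the $(\bullet,\bullet)$-orthogonal projection onto $W$. Given $M\ge1$, we call $W$ \emph{$M$-stable} if $\|v-P_Wv\|\le M\|v\|$ for all $v\in V$. By duality, the same inequality then holds for $\|\bullet\|_*$. The Euclidean norm on $\mathbb R^r$ is also written $|\bullet|$.

Let $\tau=T/J$ and $t_j=j\tau$. For $v=(v^0,\ldots,v^J)$ we set $\partial_\tau v^j=(v^j-v^{j-1})/\tau$ and
\[
\|v\|_{V_T}^2:=\tau\sum_{j=0}^J\|v^j\|^2,\qquad \|v\|_{V_T^*}^2:=\tau\sum_{j=1}^J\|v^j\|_*^2 .
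\]
Errors will be certified in the norm
\[
\tn{v}:=\max_{0\le j\le J}|v^j|+\Big(\tau\sum_{j=1}^J\|v^j\|^2\Big)^{1/2}+\|\partial_\tau v\|_{V_T^*}.
\]

\subsection{Model Problem}
For $\mu$ in an arbitrary parameter set $\mathcal P$, the high-fidelity solution $u_\mu\in V^{J+1}$ solves
\begin{equation}\label{eq:full}
\partial_\tau u_\mu^j+F_\mu^j(u_\mu^j)=f_\mu^j\quad(1\le j\le J),\qquad u_\mu^0=g_\mu .
\end{equation}
The maps $F_\mu^j:V\to V$ may be nonlinear. Throughout, we assume that there is $\kappa\ge1$ such that, for all $\mu$, $j$ and $v,w\in V$,
\begin{equation}\label{eq:assumption}
\begin{gathered}
(F_\mu^j(v)-F_\mu^j(w),v-w)\ge\kappa^{-1}\|v-w\|^2,\\
\|F_\mu^j(v)-F_\mu^j(w)\|_*\le\kappa\|v-w\|,\qquad |v|^2\le\kappa T\|v\|^2 .
\end{gathered}
\end{equation}
The basic example is $\partial_tu-\nabla\cdot(a_\mu\nabla u)=f_\mu$ on a bounded domain $\Omega$. There $V\subset H_0^1(\Omega)$ is a finite element space, $\|v\|=\|\nabla v\|_{L^2}$ and $|v|=\|v\|_{L^2}$. The constant $\kappa$ depends only on $\Omega$, $T$ and the ellipticity bounds of $a_\mu(t,x)$.

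The reduced solution $u_{W,\mu}\in W^{J+1}$ is given by the Galerkin model
\begin{equation}\label{eq:reduced}
\partial_\tau u_{W,\mu}^j+P_WF_\mu^j(u_{W,\mu}^j)=P_Wf_\mu^j,\qquad u_{W,\mu}^0=P_Wg_\mu .
\end{equation}
Both \eqref{eq:full} and \eqref{eq:reduced} are uniquely solvable by \eqref{eq:assumption}. The residual and the error estimator are
\[
r_{W,\mu}^j:=f_\mu^j-\partial_\tau u_{W,\mu}^j-F_\mu^j(u_{W,\mu}^j),\qquad
\Delta_W(\mu)^2:=|g_\mu-P_Wg_\mu|^2+\|r_{W,\mu}\|_{V_T^*}^2 .
\]
Our benchmarks are the widths
\begin{align*}
d_n^T&:=\inf_{\dim W\le n}\ \sup_{\mu\in\mathcal P}\ \min_{v\in W^{J+1}}\|u_\mu-v\|_{V_T},\\
d_n^*&:=\inf_{\dim W\le n}\ \sup_{\mu\in\mathcal P}\ \min_{v\in W^{J}}\|\partial_\tau u_\mu-v\|_{V_T^*},
\end{align*}
and $D_n:=\max\{d_n^T,d_n^*\}$. We assume $D_0<\infty$. When $g_\mu=0$, no space of dimension $n$ can give $\sup_\mu\tn{u_\mu-u_{W,\mu}}<D_n$.

\subsection{Residual-Driven POD-Greedy Method}
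The usual implementation starts from $W=\{0\}$. Each iteration maximizes $\Delta_W(\mu)$ and adds to $W$ the leading POD mode of the projection error of $u_\mu$. The projection and the POD are taken with respect to $\langle\bullet,\bullet\rangle$. The next example shows that the decay of the widths implies no rate for this method that is uniform in the discretization.

\begin{proposition}\label{prop:failure}
For every $N\ge1$ there is a discretized heat equation with $\kappa=T=1$, two parameters, and $D_n\le4\cdot2^{-n}$ for all $n$, for which the largest projection error in $\|\bullet\|_{V_T}$ after $N$ iterations is at least $8^{-1/2}$.
\end{proposition}
\begin{proof}
Let $e_l$ be the positive multiple of $\sin(lx)$ on $(0,\pi)$ with $\|e_l\|=1$. Then $|e_l|=l^{-1}$ and $\|e_l\|_*=l^{-2}$. Take $V={\rm span}\{e_1,\ldots,e_{N+2}\}$, $F_\mu^j=L$ and $J=2^{N+3}$. The sequences $\phi_k^j=\sin(k\pi t_j)$, $1\le k<J$, are mutually orthogonal and satisfy
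\[
\tau\sum_j(\phi_k^j)^2=\tfrac12,\qquad \tau\sum_j(\partial_\tau\phi_k^j)^2=2\tau^{-2}\sin^2(k\pi\tau/2).
\]
Choose the sources so that the two solutions are
\[
u_1=\tau\phi_{J-1}e_1+\sum_{k=3}^{N+2}2^{-k}\phi_ke_k,\qquad u_2=\tfrac12\phi_1e_2 .
\]
The spaces ${\rm span}\{e_1,\ldots,e_n\}$ give the bound on $D_n$.

Suppose that $W$ is spanned by some of $e_3,\ldots,e_{N+2}$. Then the residual is the part of the source orthogonal to $W$. Since $\sum_j\phi_k^j\partial_\tau\phi_k^j\ge0$, we obtain
\[
\Delta_W(1)\ge\sqrt2\cos(\pi\tau/2)\ge1,\qquad \Delta_W(2)\le8^{-1/2}(1+\pi/4)<1 .
\]
Hence the first $N$ iterations select $\mu=1$ and add $e_3,\ldots,e_{N+2}$. The projection error of $u_2$ remains $8^{-1/2}$.
\end{proof}

\subsection{Stabilized Method}
The example shows that the residual also measures difference quotients. In addition, the reduced space has to be stable. The following theorem, proved in Section \ref{sec:projection}, meets both requirements at once. We put $M_0:=20^5$.

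\begin{theorem}\label{thm:projection}
Let $A$ and $B$ be symmetric positive definite operators on $V$ with $B\succeq A^{-1}$, and let $M\ge M_0$. Then one can construct a subspace $W=\mathcal W(A,B,M)$ such that
\[
|A^{1/2}(I-P_W)B^{1/2}x|\le M|x|\quad\text{for all }x\in V,\qquad
\dim W\le105\,\frac{\log\det(AB)}{\log M}.
\]
\end{theorem}

For instance, let $w_1,\ldots,w_r$ be $\langle\bullet,\bullet\rangle$-orthonormal, let $0<\delta\le1/2$, and take
\[
A=L,\qquad B=L^{-1}+(M_0/\delta)^2\sum_{i=1}^r(w_i,\bullet)w_i,\qquad M=M_0.
\]
Then $W$ is $M_0$-stable, has dimension $O(r\log(1/\delta))$, and satisfies $\|w-P_Ww\|\le\delta\|w\|$ on the span of the $w_i$.

For a finite sequence $v=(v^j)$, let $C_v:=\tau\sum_j(v^j,\bullet)v^j$ be its correlation operator. Algorithm \ref{alg} accumulates these operators, as a POD of all selected trajectories would, and replaces the POD truncation by Theorem \ref{thm:projection}. Its spaces need not be nested.

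\begin{algorithm}[ht]
\caption{Stabilized POD-Greedy Method}\label{alg}
\begin{algorithmic}
\Statex \textbf{Input:} a tolerance $\varepsilon>0$, a stability constant $M\ge M_0$;
\Statex \textbf{Initialization:} $\delta:=\varepsilon/(2\kappa^3M^3)$, $A:=L$, $B:=L^{-1}$, $W:=\{0\}$;
\Statex \textbf{While} some $\mu\in\mathcal P$ has $\Delta_W(\mu)>\varepsilon$
\Statex \qquad pick any such $\mu$ and compute $u_\mu$;
\Statex \qquad set $A:=A+\delta^{-2}C_{\partial_\tau u_\mu}$ and $B:=B+\delta^{-2}C_{u_\mu}$;
\Statex \qquad set $W:=\mathcal W(A,B,M)$;
\Statex \textbf{EndWhile}
\Statex \textbf{Output:} the reduced space $W$.
\end{algorithmic}
\end{algorithm}

At every stage $B\succeq L^{-1}\succeq A^{-1}$, so the theorem applies. Its estimate and the transposed estimate give, for all $v\in V$,
\begin{equation}\label{eq:twobounds}
\|v-P_Wv\|\le M|B^{-1/2}v|,\qquad \|v-P_Wv\|_*\le M|A^{-1/2}v| .
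\end{equation}
Since $|B^{-1/2}v|\le\|v\|$, every space produced by the algorithm is $M$-stable.

\subsection{Properties of the Reduced Model}
The next lemma collects standard energy estimates (cf.~\cite{CH,GP}). We include the proof to fix the constants.

\begin{lemma}\label{lem:energy}
Let $e=u_\mu-u_{W,\mu}$ and $\rho=u_\mu-P_Wu_\mu$. Then
\begin{equation}\label{eq:reliable}
\tn{e}\le4\kappa^2\Delta_W(\mu),\qquad \|e\|_{V_T}\le\kappa^2\|\rho\|_{V_T}.
\end{equation}
If $W$ is $M$-stable, then also
\begin{gather}
\|e\|_{V_T}\le\kappa^2M\min_{v\in W^{J+1}}\|u_\mu-v\|_{V_T},\label{eq:cea}\\
\Delta_W(\mu)\le2\kappa^3M\big(\|\rho\|_{V_T}^2+\|\partial_\tau\rho\|_{V_T^*}^2\big)^{1/2}.\label{eq:efficient}
\end{gather}
\end{lemma}
\begin{proof}
Write $r=r_{W,\mu}$, $\Delta=\Delta_W(\mu)$ and $h^j=F_\mu^j(u_\mu^j)-F_\mu^j(u_{W,\mu}^j)$, so that $\partial_\tau e^j+h^j=r^j$. We test with $e^j$ and use $2\tau(\partial_\tau e^j,e^j)\ge|e^j|^2-|e^{j-1}|^2$. This yields
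\[
|e^j|^2+\kappa^{-1}\tau\sum_{i=1}^j\|e^i\|^2\le\kappa\Del^2 .
\]
The three terms of $\tn e$ are therefore at most $\sqrt\kappa\,\Delta$, $\kappa\Delta$ and $(1+\kappa^2)\Delta$.

The sequence $\theta=e-\rho\in W^{J+1}$ satisfies $\theta^0=0$ and $\partial_\tau\theta^j+P_Wh^j=0$. Hence $\sum_{j\ge1}(h^j,\theta^j)\le0$, and
\[
\kappa^{-1}\sum_{j\ge1}\|e^j\|^2\le\sum_{j\ge1}(h^j,\rho^j)\le\kappa\sum_{j\ge1}\|e^j\|\|\rho^j\| .
\]
Together with $e^0=\rho^0$, this proves the second bound in \eqref{eq:reliable}. Estimate \eqref{eq:cea} follows because $\rho=(I-P_W)(u_\mu-v)$.

Since $P_Wr^j=0$, we have $r^j=\partial_\tau\rho^j+(I-P_W)h^j$, and thus
\[
\|r\|_{V_T^*}\le\|\partial_\tau\rho\|_{V_T^*}+\kappa^3M\|\rho\|_{V_T}.
\]
Finally, averaging $|\rho^0|^2=|\rho^j|^2-\tau\sum_{i=1}^j(\partial_\tau\rho^i,\rho^i+\rho^{i-1})$ over $1\le j\le J$ gives
\[
|\rho^0|^2\le\kappa\|\rho\|_{V_T}^2+2\|\rho\|_{V_T}\|\partial_\tau\rho\|_{V_T^*}.
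\]
The last two inequalities imply \eqref{eq:efficient}.
\end{proof}

\section{Construction of Stable Projections}\label{sec:projection}
In this section we prove Theorem \ref{thm:projection}. When the spectrum of $A$ consists of widely separated scales, a stable projection is nearly block triangular: it predicts the fine scales from the coarse ones. We first select a few coordinates from which such a prediction is possible. We then add a small correction that turns the prediction into an orthogonal projection.

\subsection{Triangular Operators}
Let $X=X_1\oplus\cdots\oplus X_\ell$ be an orthogonal sum of finite-dimensional Hilbert spaces. In this subsection and the next, $\|\bullet\|$ denotes the norm of $X$ and the induced operator norms, and $*$ denotes the corresponding adjoint.

An operator $\Phi$ on $X$ is \emph{strictly triangular} if $\Phi X_i\subset\bigoplus_{j>i}X_j$ for all $i$. For a linear map $Z:\mathbb R^r\to X$ with components $Z_j$, we set
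\[
[Z]_j:=\sum_{i\le j}Z_i^*Z_i,\qquad [Z]_0:=0 .
\]
The following lemma is a finite-dimensional form of interpolation in nest algebras (cf.~\cite{Arveson,KMT}).

\begin{lemma}\label{lem:factor}
Let $Z,Z':\mathbb R^r\to X$ and $a>0$ satisfy $[Z']_j\preceq a^2(I+[Z]_{j-1})$ for $1\le j\le\ell$. Then there is a strictly triangular $\Phi$ with $\|\Phi\|\le a$ and $\|Z'-\Phi Z\|\le a$.
\end{lemma}
\begin{proof}
We may take $a=1$. Put $X_0=\{0\}$, $Z_0=0$, $Q_0=I$, and $Q_j=I+[Z]_{j-1}-[Z']_j\succeq0$ for $j\ge1$. Then
\[
Q_j+(Z_j')^*Z_j'=Q_{j-1}+Z_{j-1}^*Z_{j-1}.
\]
So $(Q_{j-1}^{1/2}\xi,Z_{j-1}\xi)\mapsto(Q_j^{1/2}\xi,Z_j'\xi)$ is a well-defined isometry. It extends to a contraction $\Gamma_j:\mathbb R^r\oplus X_{j-1}\to\mathbb R^r\oplus X_j$.

Given $z_0\in\mathbb R^r$ and $v\in X$, define $(z_j,w_j)=\Gamma_j(z_{j-1},v_{j-1})$ recursively. Summing the contraction inequalities gives $\|w\|^2\le|z_0|^2+\|v\|^2$. Thus $w=\Phi_0z_0+\Phi v$ with contractions $\Phi_0$ and $\Phi$, and $\Phi$ is strictly triangular. The input $(z_0,v)=(\xi,Z\xi)$ produces $w=Z'\xi$. Hence $Z'-\Phi Z=\Phi_0$.
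\end{proof}

Fix $b\ge20$ and put $\eta=b^{-6}$. We equip $X$ with a second Hilbert norm
\begin{equation}\label{eq:lacunary}
|v|^2=\sum_jk_j\|v_j\|^2,\qquad 0<k_{j+1}\le\eta k_j ,
\end{equation}
and write $\dagger$ for the adjoint with respect to it. In blocks, $(\Phi^\dagger)_{ij}=(k_j/k_i)\Phi_{ji}^*$, so the two adjoints agree on block diagonal operators. If $\Phi$ is strictly triangular, the $d$-th block superdiagonal of $\Phi^\dagger$ has norm at most $\eta^d\|\Phi\|$. Summing over $d\ge1$, we get
\begin{equation}\label{eq:dagger}
\|\Phi^\dagger\|\le2\eta\|\Phi\|\qquad\text{for strictly triangular }\Phi .
\end{equation}

\subsection{Separated Scales}
The selection in the next proof is a barrier argument in the spirit of \cite{BSS} and of its online version \cite{CMP}.

\begin{proposition}\label{prop:core}
Assume \eqref{eq:lacunary} and let $S:\mathbb R^r\to X$ be linear. There is a projection $P$, orthogonal with respect to $|\bullet|$, such that
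\begin{gather*}
\|I-P\|\le18b^2,\qquad\|(I-P)S\|\le18b^2,\\
\rank P\le\frac{3\log\det(I+S^*S)+r\log3}{\log b}.
\end{gather*}
\end{proposition}
\begin{proof}
\emph{Step 1: choice of a basis.} Put $G_j=I+[S]_j$ and $G=G_\ell$. In each $X_j$ choose an orthonormal eigenbasis of $S_jG_{j-1}^{-1}S_j^*$. Call a basis vector \emph{steep} if its eigenvalue exceeds $b-1$. Since
\[
\det G_j/\det G_{j-1}=\det(I+S_jG_{j-1}^{-1}S_j^*),
\]
there are at most $\log\det G/\log b$ steep vectors in total. Let $\Pi^\circ$ be the orthogonal projection onto the span of the other basis vectors. Then $\|\Pi^\circ S_jG_{j-1}^{-1/2}\|^2\le b-1$, and consequently
\begin{equation}\label{eq:gram1}
[\Pi^\circ S]_j\preceq G_{j-1}+S_j^*\Pi^\circ S_j\preceq b\,G_{j-1}.
\end{equation}

\emph{Step 2: selection of pivots.} Enumerate the basis as $y_1,y_2,\ldots$, block after block, with the steep vectors last within each block. Put $s_t=S^*y_t$. We process the vectors in this order. Each is either skipped or declared a \emph{pivot} with a weight $\omega_t\ge0$. We keep the two matrices
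\begin{align*}
U&=I+\sum_{\rm all}s_ts_t^\top-4b\sum_{\rm pivots}\omega_t^2s_ts_t^\top,\\
\widetilde U&=I+\sum_{\rm pivots}(1+\omega_t)^2s_ts_t^\top-\frac1{16b^2}\sum_{\rm skipped}s_ts_t^\top
\end{align*}
positive definite, where the sums run over the vectors processed so far.

For the next vector $y_t$, let $p=s_t^\top U^{-1}s_t$ and $q=s_t^\top\widetilde U^{-1}s_t$. Recall that adding $\vartheta s_ts_t^\top$ to $U$ multiplies its determinant by $1+\vartheta p$, and preserves positive definiteness if this factor is positive. The same holds for $\widetilde U$ with $q$ in place of $p$. There are three cases.
\begin{itemize}
\item If $y_t$ is steep, it becomes a pivot with $\omega_t=0$. Both matrices increase.
\item If $y_t$ is not steep and $q\le16b^2p/(1+p)$, it is skipped. The two factors are $1+p$ and $1-q/(16b^2)\ge1/(1+p)$.
\item Otherwise $p>0$, and $y_t$ becomes a pivot with $\omega_t^2=(1+p)/(8bp)$. The two factors are $(1+p)/2$ and $1+(1+\omega_t)^2q\ge\omega_t^2q>2b$.
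\end{itemize}
Thus both matrices stay positive definite. The product $\det U\det\widetilde U$ never decreases, and it grows by a factor of at least $b$ in the third case.

Let $\Pi$ be the orthogonal projection onto the span of the pivots, and set
\[
\Pi'=I-\Pi,\qquad R\xi=\sum_{\rm pivots}\omega_t(s_t^\top\xi)y_t,\qquad\widetilde S=\Pi S+R .
\]
The projections $\Pi$, $\Pi'$, $\Pi^\circ$ are block diagonal and commute, and $R=\Pi\Pi^\circ R$. We use $U\succ0$ just before the steep vectors of $X_j$ are processed. With \eqref{eq:gram1} this gives $4b[R]_j\preceq bG_{j-1}$, that is,
\begin{equation}\label{eq:gram2}
[R]_j\preceq\tfrac14\big(I+[S]_{j-1}\big).
\end{equation}
Next, $\widetilde U\succ0$ at the end of block $j-1$ gives $[\Pi'S]_{j-1}\preceq16b^2(I+[\widetilde S]_{j-1})$. Also $[\Pi S]_{j-1}\preceq[\widetilde S]_{j-1}$, so $G_{j-1}\preceq17b^2(I+[\widetilde S]_{j-1})$. No skipped vector is steep, and \eqref{eq:gram1} therefore yields
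\begin{equation}\label{eq:gram3}
[\Pi'S]_j\preceq b\,G_{j-1}\preceq b^4\big(I+[\widetilde S]_{j-1}\big).
\end{equation}

At the end of the process, $U\preceq G$ and $\widetilde U\preceq I+2[S]_\ell+2[R]_\ell\preceq3G$. The third case thus occurs at most $(2\log\det G+r\log3)/\log b$ times. Adding the steep vectors, we see that $\rank\Pi$ satisfies the bound claimed for $\rank P$.

\emph{Step 3: a triangular operator that is small on $S$.} Apply Lemma \ref{lem:factor} to \eqref{eq:gram2}, \eqref{eq:gram3} and \eqref{eq:gram1}. We obtain strictly triangular operators with
\begin{alignat*}{2}
\|\Phi_1\|&\le\tfrac12,&\qquad\|R-\Phi_1S\|&\le\tfrac12,\\
\|\Phi_2\|&\le b^2,&\qquad\|\Pi'S-\Phi_2\widetilde S\|&\le b^2,\\
\|\Phi_3\|&\le b,&\qquad\|\Pi^\circ S-\Phi_3S\|&\le b .
\end{alignat*}
We replace $\Phi_1$ by $\Pi\Pi^\circ\Phi_1$ and $\Phi_2$ by $\Pi'\Phi_2\Pi$, which preserves these bounds. Define
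\[
Y_0=(\Pi'-\Phi_2)(I+\Phi_1),\qquad\Psi=-\Phi_1(I+\Phi_1)^{-1}\Pi'.
\]
Since $S+R=\Pi'S+\widetilde S$, we have
\[
Y_0S=(\Pi'S-\Phi_2\widetilde S)+(\Pi'-\Phi_2)(\Phi_1S-R).
\]
It follows that $\|Y_0S\|\le2b^2$. Clearly $\|Y_0\|\le2b^2$ as well.

The operator $Y_0-\Pi'=-\Phi_2(I+\Phi_1)$ is strictly triangular, with norm at most $\frac32b^2$. The operator $\Psi$ is strictly triangular, $\|\Psi\|\le1$, and $\Psi=\Pi^\circ\Psi\Pi'$. Finally, $\Pi'+\Psi=(I+\Phi_1)^{-1}\Pi'$, so that
\begin{equation}\label{eq:rightinverse}
Y_0(\Pi'+\Psi)=\Pi'.
\end{equation}

\emph{Step 4: correction to an orthogonal projection.} We perturb $Y_0$ so that its $\dagger$-adjoint becomes close to the right inverse in \eqref{eq:rightinverse}. Set
\[
Y=Y_0+\Psi^\dagger(\Pi^\circ-\Phi_3).
\]
Then $Y=\Pi'Y$, and
\[
Y^\dagger=\Pi'+\Psi+(Y_0-\Pi')^\dagger-\Phi_3^\dagger\Psi .
\]
From \eqref{eq:dagger} we deduce
\[
\|Y-Y_0\|\le4\eta b,\qquad\|(Y-Y_0)S\|\le2\eta b,\qquad\|Y^\dagger-\Pi'-\Psi\|\le4\eta b^2 .
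\]
In particular, $\|Y\|\le3b^2$, $\|YS\|\le3b^2$ and $\|Y^\dagger\|\le3$. By \eqref{eq:rightinverse},
\[
\|YY^\dagger-\Pi'\|\le\|Y-Y_0\|\|Y^\dagger\|+\|Y_0\|\|Y^\dagger-\Pi'-\Psi\|\le12\eta b+8\eta b^4\le\tfrac12 .
\]
Hence $YY^\dagger$ is invertible on $\Pi'X$, with inverse of norm at most $2$, and $Y$ maps onto $\Pi'X$.

Let $P$ be the $|\bullet|$-orthogonal projection onto $\ker Y$. Then $\rank P=\rank\Pi$ and
\[
I-P=Y^\dagger(YY^\dagger)^{-1}Y .
\]
This formula gives both norm bounds.
\end{proof}

\subsection{The General Case}
\begin{proof}[Proof of Theorem \ref{thm:projection}]
Put $b=M^{1/5}\ge20$ and $\mathcal L=\log\det(AB)$. Let $\lambda_1\ge\lambda_2\ge\cdots\ge1$ be the eigenvalues of $A^{1/2}BA^{1/2}$, with $(\bullet,\bullet)$-orthonormal eigenvectors $z_k$. Let $r$ be the number of eigenvalues larger than $b^2$, and define
\[
S\xi=\sum_{k\le r}\sqrt{\lambda_k}\,\xi_kA^{-1/2}z_k .
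\]
By the singular value decomposition of $A^{1/2}B^{1/2}$, for every $x$ with $|x|\le1$ we can write
\begin{equation}\label{eq:split}
B^{1/2}x=S\xi+v,\qquad|\xi|\le1,\quad|A^{1/2}v|\le b .
\end{equation}
If $r=0$, we take $W=\{0\}$.

Otherwise, for $j\in\mathbb Z$ let $E_j$ be the spectral projection of $A$ for the interval $[b^{2j},b^{2j+2})$. The norm $\|v\|_b^2:=\sum_jb^{2j}|E_jv|^2$ satisfies
\[
\|v\|_b\le|A^{1/2}v|\le b\|v\|_b .
\]
For $i=0,1,2$, let $X^{(i)}=\bigoplus_{j\equiv i\ ({\rm mod}\ 3)}E_jV$. These three spaces are mutually orthogonal for both $|\bullet|$ and $\|\bullet\|_b$. Each of them, with the norm $\|\bullet\|_b$, satisfies \eqref{eq:lacunary}.

The component $S^{(i)}$ of $S$ in $X^{(i)}$ obeys $(S^{(i)})^*S^{(i)}\preceq{\rm diag}(\lambda_1,\ldots,\lambda_r)$. Therefore
\[
\log\det\big(I+(S^{(i)})^*S^{(i)}\big)\le2\mathcal L,\qquad r\log3\le\mathcal L .
\]
Apply Proposition \ref{prop:core} to each $S^{(i)}$. The direct sum of the three projections is $P_W$ for a subspace $W$ with
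\[
\dim W\le21\mathcal L/\log b=105\mathcal L/\log M .
\]
By \eqref{eq:split},
\[
|A^{1/2}(I-P_W)B^{1/2}x|\le b\big(18\sqrt3\,b^2+18b^3\big)\le20b^4\le M .\qedhere
\]
\end{proof}

\section{Width-Based Convergence Estimate}\label{sec:convergence}
In this section we compare the cost of Algorithm \ref{alg} with the widths, and then show that the resulting dimension bound is sharp.

\subsection{Convergence Analysis}
As in the analysis of stationary greedy algorithms \cite{DPW,LS}, and in the elliptical potential argument of \cite{APS}, we bound one determinant from below and from above. Here the same determinant also controls the dimension.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:assumption}. Let $\varepsilon>0$, $M\ge M_0$, $\delta=\varepsilon/(2\kappa^3M^3)$, and
\[
\mathcal N:=\frac1{\log M}\sum_{i\ge0:\ D_i>\delta}\Big(1+\log\frac{D_i}\delta\Big).
\]
Algorithm \ref{alg} stops after at most $8\mathcal N$ high-fidelity solves. Its output is $M$-stable and satisfies
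\[
\dim W\le1680\,\mathcal N,\qquad\sup_{\mu\in\mathcal P}\Delta_W(\mu)\le\varepsilon,\qquad\sup_{\mu\in\mathcal P}\tn{u_\mu-u_{W,\mu}}\le4\kappa^2\varepsilon .
\]
\end{theorem}
\begin{proof}
Suppose that $k$ iterations have been carried out, with trajectories $u_1,\ldots,u_k$. Let $\mathcal L$ be the resulting value of $\log\det(AB)$.

Whenever a trajectory $u$ is selected, \eqref{eq:efficient} and \eqref{eq:twobounds} show that the current operators satisfy
\[
\varepsilon^2<4\kappa^6M^4\big(\tr(B^{-1}C_u)+\tr(A^{-1}C_{\partial_\tau u})\big).
\]
We have $\det(I+Z)\ge1+\tr Z$ for $Z\succeq0$. So the update multiplies $\det(AB)$ by at least
\[
1+\delta^{-2}\big(\tr(B^{-1}C_u)+\tr(A^{-1}C_{\partial_\tau u})\big)>M^2 .
\]
Initially $\det(AB)=1$, and therefore
\begin{equation}\label{eq:below}
\mathcal L\ge2k\log M\ge10k .
\end{equation}

For the upper bound, write $\det(AB)=\det(BL)\det(AL^{-1})$. The eigenvalues of $BL$ are $1+\lambda_i/\delta^2$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the POD eigenvalues of all the snapshots of $u_1,\ldots,u_k$ with respect to $\|\bullet\|$. The best approximation property of the POD gives $\sum_{l>i}\lambda_l\le kD_i^2$ for all $i\ge0$. In particular,
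\[
\lambda_{2i+2}\le\lambda_{2i+1}\le\frac{kD_i^2}{i+1}.
\]
Let $n$ be the first index with $D_n\le\delta$, and put $\Sigma=\sum_{i<n}\log(D_i/\delta)$. Then
\begin{align*}
\log\det(BL)&\le2\sum_{i=0}^{n-1}\log\Big(1+\frac{kD_i^2}{(i+1)\delta^2}\Big)+\delta^{-2}\sum_{l>2n}\lambda_l\\
&\le4\Sigma+2\log\binom{k+n}n+k\le4\Sigma+2(k+n)\log2+k .
\end{align*}
The same argument, with the POD of the difference quotients with respect to $\|\bullet\|_*$, bounds $\log\det(AL^{-1})$. Thus $\mathcal L\le8\Sigma+3n+5k$. By \eqref{eq:below} we can absorb the last term, and obtain
\[
\mathcal L\le16\Sigma+6n\le16\,\mathcal N\log M .
\]
Now \eqref{eq:below} gives $k\le8\mathcal N$, so the algorithm stops. Theorem \ref{thm:projection} bounds the dimension, and \eqref{eq:reliable} bounds the error.
\end{proof}

The theorem yields the parabolic counterparts of the rates in \cite{Binev,DPW}.

\begin{corollary}\label{cor:rates}
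Assume \eqref{eq:assumption} and let $0<\varepsilon\le K/2$. Let $N(\varepsilon)$ be the larger of the number of high-fidelity solves and the output dimension of Algorithm \ref{alg}.
\begin{enumerate}
\item[(i)] If $D_n\le K(n+1)^{-\alpha}$ for all $n\ge0$, with $\alpha>0$, and if $M=M_0$, then
\[
N(\varepsilon)\le C(\alpha,\kappa)\,(K/\varepsilon)^{1/\alpha}.
\]
\item[(ii)] If $D_n\le K{\rm e}^{-an^\beta}$ for all $n\ge0$, with $a,\beta>0$, then
\[
N(\varepsilon)\le C(a,\beta,\kappa)\begin{cases}\big(\log(K/\varepsilon)\big)^{1/\beta}&\text{for }M=\max\{M_0,K/\varepsilon\},\\[2pt]\big(\log(K/\varepsilon)\big)^{1+1/\beta}&\text{for }M=M_0.\end{cases}
\]
\end{enumerate}
\end{corollary}
\begin{proof}
In case (i), put $x=(K/\delta)^{1/\alpha}$. Comparison with an integral gives
\[
\mathcal N\le\sum_{1\le i\le x}\big(1+\alpha\log(x/i)\big)\le(1+\alpha)x .
\]
In case (ii), both choices of $M$ satisfy $\log(K/\delta)\le C(\kappa)\log(K/\varepsilon)$. The sum defining $\mathcal N$ has at most $1+(a^{-1}\log(K/\delta))^{1/\beta}$ terms, each at most $1+\log(K/\delta)$. For the first choice we also have $\log M\ge\log(K/\varepsilon)$.
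\end{proof}

In the usual affine setting, the difference quotients need no separate assumption. Suppose that the $F_\mu^j$ lie in the span of $Q$ fixed linear operators $F_1,\ldots,F_Q$, and that the $f_\mu^j$ lie in a fixed space $V_f$ of dimension at most $Q$. Approximating $\partial_\tau u_\mu^j=f_\mu^j-F_\mu^ju_\mu^j$ from $V_f+\sum_qF_qW$, we find
\[
d^*_{Q(n+1)}\le\kappa\,d_n^T,\qquad d_0^*\le\sup_\mu\|f_\mu\|_{V_T^*}+\kappa\,d_0^T .
\]
Let $\mathcal M=\{u_\mu^j:\mu\in\mathcal P,\ 0\le j\le J\}$ be the sliced manifold used in \cite{Haasdonk,LW}. Then $d_n^T\le\sqrt{2T}\,d_n(\mathcal M)$, where $d_n$ is the ordinary Kolmogorov width. In addition, the greedy estimate of \cite{LS} implies $d_n(\mathcal M)\le C\sqrt n\,\varepsilon_n({\rm co}(\mathcal M))$ for $n\ge1$, where $\varepsilon_n({\rm co}(\mathcal M))$ are the dyadic entropy numbers of the symmetric convex hull.

Thus, for such problems with bounded sources, either of the hypotheses
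\[
d_n(\mathcal M)=O(n^{-\alpha})\qquad\text{or}\qquad\varepsilon_n({\rm co}(\mathcal M))=O(n^{-\alpha-1/2})
\]
leads to the order $\alpha$ in Corollary \ref{cor:rates}(i), with a constant that also depends on $Q$. This is the order obtained for projection errors in \cite{Haasdonk,LW}. For Algorithm \ref{alg} it holds for the reduced solution and its estimator, with no hypothesis on greedy thresholds and no factor depending on $J$.

If one only asks for the existence of a good Galerkin space in the norm of $V_T$, then $d_n^*$ is not needed even for non-affine problems.

\begin{corollary}\label{cor:existence}
Assume \eqref{eq:assumption}, let $\varepsilon>0$ and $M\ge M_0$, and define $\mathcal N$ with $d_i^T$ in place of $D_i$. There is an $M$-stable space $W$ with $\dim W\le1680\,\mathcal N$ and $\sup_\mu\|u_\mu-u_{W,\mu}\|_{V_T}\le\varepsilon$.
\end{corollary}
\begin{proof}
Run Algorithm \ref{alg} with $A=L$ fixed, selecting any $\mu$ with $\|u_\mu-u_{W,\mu}\|_{V_T}>\varepsilon$. By \eqref{eq:reliable} and \eqref{eq:twobounds}, each selected trajectory $u$ satisfies $\varepsilon^2<\kappa^4M^2\tr(B^{-1}C_u)$. Hence \eqref{eq:below} holds. The rest of the proof of Theorem \ref{thm:main} applies with $\det(AL^{-1})=1$.
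\end{proof}

\subsection{Sharpness of the Dimension Bound}
We conclude by showing that the logarithms in $\mathcal N$, and the divisor $\log M$, are forced by stability. This is so for every prescribed finite sequence of widths.

\begin{proposition}\label{prop:sharp}
Let $J\ge1$ and $a_0\ge\cdots\ge a_{r-1}>\varepsilon>0$. There is a family of discretized heat equations with $J$ time steps, $\kappa=T=1$ and $g_\mu=0$, such that $D_i=a_i$ for $i<r$, $D_r=0$, and the following holds. For every $M\ge1$, every $M$-stable space $W$ with $\sup_\mu\|u_\mu-u_{W,\mu}\|_{V_T}\le\varepsilon$ satisfies
\[
\dim W\ge\frac1{\log(40M^4)}\sum_{i=0}^{r-1}\log\Big(1+\frac{a_i^2}{\varepsilon^2}\Big).
\]
\end{proposition}
\begin{proof}
We use the eigenfunctions $e_l$ from Proposition \ref{prop:failure}. For $1\le k\le r$, put $\sigma_k=a_{k-1}/\varepsilon>1$ and $n_k=\lceil\sigma_k^2\rceil$. Define
\[
S\xi=\sum_{k=1}^r\xi_k\frac{\sigma_k}{\sqrt{n_k}}\sum_{t=1}^{n_k}e_{(2k-1)2^t}.
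\]
Let $V$ be spanned by finitely many $e_l$, including all that occur here, and let $F_\mu^j=L$. The columns of $S$ involve disjoint sets of eigenfunctions, so its singular values with respect to $\|\bullet\|$ are the $\sigma_k$.

Take $\mathcal P=\{\xi\in\mathbb R^r:|\xi|\le1\}$, and choose the sources so that $u_\xi^j=c\,t_j\,\varepsilon S\xi$, where $c^2\tau\sum_jt_j^2=1$. Then $d_i^T=a_i$ for $i<r$ and $d_r^T=0$. Since $c\le\sqrt3$ and $\|S\xi\|_*\le\|S\xi\|/4$, we also have $d_i^*\le d_i^T$.

Let $B=L^{-1}+SS^\top$, where $S^\top$ is the adjoint with respect to $(\bullet,\bullet)$. Then
\[
(B^{-1}x,x)=\min\{|\xi|^2+\|v\|^2:x=S\xi+v\},\qquad\det(LB)=\prod_{k}(1+\sigma_k^2).
\]
For $\omega>0$, let $E$ be the orthogonal projection onto the span of the $e_l$ with $l^2>\omega$. Summing a geometric series gives $|ES\xi|^2\le\frac4{3\omega}|\xi|^2$. Moreover $|Ev|^2\le\omega^{-1}\|v\|^2$ and $|x-Ex|^2\le\omega\|x\|_*^2$. Hence
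\[
|x|^2\le\omega(L^{-1}x,x)+\frac7{3\omega}(B^{-1}x,x).
\]
Minimizing over $\omega$, we obtain
\begin{equation}\label{eq:uncertainty}
|x|^4\le10\,(L^{-1}x,x)(B^{-1}x,x)\qquad\text{for all }x\in V.
\end{equation}

Now let $W$ be as in the statement, $m=\dim W$, and $Z=(I-P_W)V$. A subscript $W$ or $Z$ on $L$, $B$ or their inverses denotes the compression to that subspace. Choose a basis $x_1,\ldots,x_m$ of $W$ with $|x_i|=1$ that is orthogonal for both $(L^{-1}\bullet,\bullet)$ and $(B^{-1}\bullet,\bullet)$. Its Gram determinant with respect to $(\bullet,\bullet)$ is at most $1$. So \eqref{eq:uncertainty} yields $\det(L^{-1})_W\det(B^{-1})_W\ge10^{-m}$. By Jacobi's identity for complementary minors,
\begin{equation}\label{eq:jacobi}
\det(L_ZB_Z)=\det(LB)\det(L^{-1})_W\det(B^{-1})_W\ge10^{-m}\prod_k(1+\sigma_k^2).
\end{equation}

The accuracy of $W$ implies $\min_{w\in W}\|S\xi-w\|\le|\xi|$ for all $\xi$. Since every $\sigma_k>1$, this forces $m\ge r$. By stability it also gives $\|(I-P_W)(S\xi+v)\|\le M(|\xi|+\|v\|)$. Thus $L^{1/2}(I-P_W)B^{1/2}$ has norm at most $\sqrt2M$ with respect to $|\bullet|$, and all eigenvalues of $L_ZB_Z$ are at most $2M^2$.

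On $Z$ we have $L_Z(L^{-1})_Z=I-(I-P_W)LP_WL^{-1}$. Hence $L_ZB_Z-I$ has rank at most $m+r\le2m$, and $\det(L_ZB_Z)\le(2M^2)^{2m}$. Comparing this with \eqref{eq:jacobi} completes the proof.
\end{proof}

Take $a_i={\rm e}^{-i^\beta}$ for all $i$ with ${\rm e}^{-i^\beta}>\varepsilon$. For fixed $M$, the lower bound in Proposition \ref{prop:sharp} then has order $(\log(1/\varepsilon))^{1+1/\beta}$. The second dimension estimate in Corollary \ref{cor:rates}(ii) is therefore optimal among uniformly stable spaces. In the worst case, the exponent $\beta$ of the widths can be retained only if the stability constant is unbounded as $\varepsilon\to0$.

\begin{thebibliography}{99}
\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari, \emph{Improved algorithms for linear stochastic bandits}, Advances in Neural Information Processing Systems \textbf{24} (2011).
\bibitem{Arveson} W. Arveson, \emph{Interpolation problems in nest algebras}, J. Funct. Anal. \textbf{20} (1975), 208--233.
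\bibitem{BSS} J. Batson, D. A. Spielman, and N. Srivastava, \emph{Twice-Ramanujan sparsifiers}, SIAM J. Comput. \textbf{41} (2012), 1704--1721.
\bibitem{Binev} P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, and P. Wojtaszczyk, \emph{Convergence rates for greedy algorithms in reduced basis methods}, SIAM J. Math. Anal. \textbf{43} (2011), 1457--1472.
\bibitem{CGS} D. Chapelle, A. Gariah, and J. Sainte-Marie, \emph{Galerkin approximation with proper orthogonal decomposition: new error estimates and illustrative examples}, ESAIM Math. Model. Numer. Anal. \textbf{46} (2012), 731--757.
\bibitem{CH} K. Chrysafinos and L. S. Hou, \emph{Error estimates for semidiscrete finite element approximations of linear and semilinear parabolic equations under minimal regularity assumptions}, SIAM J. Numer. Anal. \textbf{40} (2002), 282--306.
\bibitem{CMP} M. B. Cohen, C. Musco, and J. Pachocki, \emph{Online row sampling}, Theory Comput. \textbf{16} (2020), Paper No. 15.
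\bibitem{DPW} R. DeVore, G. Petrova, and P. Wojtaszczyk, \emph{Greedy algorithms for reduced bases in Banach spaces}, Constr. Approx. \textbf{37} (2013), 455--466.
\bibitem{GP} M. A. Grepl and A. T. Patera, \emph{A posteriori error bounds for reduced-basis approximations of parametrized parabolic partial differential equations}, M2AN Math. Model. Numer. Anal. \textbf{39} (2005), 157--181.
\bibitem{Haasdonk} B. Haasdonk, \emph{Convergence rates of the POD-Greedy method}, ESAIM Math. Model. Numer. Anal. \textbf{47} (2013), 859--873.
\bibitem{HO} B. Haasdonk and M. Ohlberger, \emph{Reduced basis method for finite volume approximations of parametrized linear evolution equations}, M2AN Math. Model. Numer. Anal. \textbf{42} (2008), 277--302.
\bibitem{HKS} M. Hinze, C. Kahle, and M. Stahl, \emph{A reduced basis method for parabolic PDEs based on a space-time least squares formulation}, arXiv:2601.21736 (2026).
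\bibitem{KMT} E. G. Katsoulis, R. L. Moore, and T. T. Trent, \emph{Interpolation in nest algebras and applications to operator corona theorems}, J. Operator Theory \textbf{29} (1993), 115--123.
\bibitem{KV} K. Kunisch and S. Volkwein, \emph{Galerkin proper orthogonal decomposition methods for parabolic problems}, Numer. Math. \textbf{90} (2001), 117--148.
\bibitem{LS} Y. Li and J. W. Siegel, \emph{Entropy-based convergence rates of greedy algorithms}, Math. Models Methods Appl. Sci. \textbf{34} (2024), 779--802.
\bibitem{LW} Y. Li and Y. Wang, \emph{Some new convergence analysis and applications of POD-Greedy algorithms}, arXiv:2407.09933 (2024).
\bibitem{Singler} J. R. Singler, \emph{New POD error expressions, error bounds, and asymptotic results for reduced order models of parabolic PDEs}, SIAM J. Numer. Anal. \textbf{52} (2014), 852--876.
\bibitem{TV} F. Tantardini and A. Veeser, \emph{The $L^2$-projection and quasi-optimality of Galerkin methods for parabolic equations}, SIAM J. Numer. Anal. \textbf{54} (2016), 317--340.
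\bibitem{UP} K. Urban and A. T. Patera, \emph{An improved error bound for reduced basis approximation of linear parabolic problems}, Math. Comp. \textbf{83} (2014), 1599--1615.
\end{thebibliography}

\end{document}
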